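# Ordered clusters and a dichotomy for the metric traveling salesman problem on hereditary classes of precedence constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the symmetric metric traveling salesman problem with precedence constraints (TSP-PC), in which a tour from a depot must visit $n$ points in an order that extends a given partial order. The ordered cluster TSP is the case of a weak order. Assuming P ≠ NP, we determine all hereditary classes of partial orders on which the TSP-PC has a polynomial-time constant-factor approximation. They are exactly the classes whose members can be partitioned into a bounded number of weak orders. Equivalently, they omit some disjoint union of chains and some order given by a laminar family of intervals. We also give an $O(\log n)$-approximation for every hereditary class that omits some disjoint union of chains. Both algorithms replace the partial order by ordered clusters chosen without looking at the distances. On every hereditary class, the worst-case loss of the best such replacement is $O(1)$, $\Theta(\log n)$ or $\Omega(\sqrt n)$. The approximability results also hold for the path version.

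## 1. Introduction

We consider the traveling salesman problem with precedence constraints (TSP-PC). An instance consists of a set $V$ of $n$ points, a depot $0$, and a partial order $\prec$ on $V$. Distances are nonnegative and symmetric and satisfy the triangle inequality. We seek a shortest tour from the depot through all points that visits $u$ before $v$ whenever $u\prec v$. Its length is denoted by OPT.

In a *weak order*, the points are divided into clusters $A_1,\dots,A_s$, and $u\prec v$ exactly when $u$ lies in an earlier cluster than $v$. This case is the ordered cluster TSP (OCTSP), a basic model of customers with service priorities. Anily, Bramel and Hertz [3] gave a $\frac53$-approximation algorithm for it.

Several other kinds of order are known to be manageable. Orders of bounded width can be handled exactly by dynamic programming [10]. One chain together with unconstrained points gives the Ordered TSP, which has constant-factor approximations [2,4,5]. For general orders, Charikar et al. [8] derived inapproximability from the shortest common supersequence problem, which has no constant-factor approximation unless P = NP [13]. We know of no earlier result that locates the boundary between these cases.

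In this paper, we locate it for all *hereditary* classes of finite orders, that is, classes closed under isomorphism and deletion of points. The boundary is described by two families.

- $\Pi_{a,b}$ consists of $a$ mutually incomparable chains with $b$ points each, and $\Pi_k=\Pi_{k,k}$.
- $\Lambda_0$ is a single point. $\Lambda_{k+1}$ consists of two copies of $\Lambda_k$, one entirely below the other, and one more point that is incomparable to all others.

A *clustering* of an order is a weak order $\mathcal A$ on the same points that extends it. Let $\mathrm{OPT}(\mathcal A)$ be the optimum of the resulting OCTSP. The *price* of an order is the least $\rho$ for which a single clustering satisfies $\mathrm{OPT}(\mathcal A)\le\rho\cdot\mathrm{OPT}$ for all distance functions. For a class $\mathcal P$, let $\mathrm{price}_{\mathcal P}(n)$ be the largest price of a member with at most $n$ points. All approximation algorithms below are deterministic and run in polynomial time.

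**Theorem 1.1.** *Every hereditary class $\mathcal P$ falls into exactly one of the following cases. Implicit constants and running-time exponents may depend on $\mathcal P$.*

1. *$\mathcal P$ omits some $\Pi_k$ and some $\Lambda_k$. This holds if and only if, for some $c$, every member of $\mathcal P$ can be partitioned into $c$ induced weak orders. Then $\mathrm{price}_{\mathcal P}(n)=O(1)$, and the TSP-PC on $\mathcal P$ has a constant-factor approximation.*
2. *$\mathcal P$ omits some $\Pi_k$ and contains every $\Lambda_k$. Then $\mathrm{price}_{\mathcal P}(n)=\Theta(\log n)$. The TSP-PC on $\mathcal P$ has an $O(\log n)$-approximation, but no constant-factor approximation unless P = NP.*
3. *$\mathcal P$ contains every $\Pi_k$. Then $\mathrm{price}_{\mathcal P}(n)=\Omega(\sqrt n)$, and the TSP-PC on $\mathcal P$ has no constant-factor approximation unless P = NP.*

In case 1 the constraints between different weak orders are arbitrary. The theorem shows that, if P ≠ NP, the OCTSP is universal for constant-factor approximation. Whenever any algorithm achieves a constant factor on a hereditary class, so does one call to the algorithm of [3], on clusters computed from the order alone.

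An order is *$F$-free* if it has no induced suborder isomorphic to $F$.

**Corollary 1.2.** *Let $F$ be a nonempty finite order, and assume P ≠ NP. The TSP-PC on $F$-free orders has a constant-factor approximation if and only if $F$ is a chain together with zero or more isolated points.*

The OCTSP is the case in which $F$ is a two-point chain with one isolated point.

Our proofs use several earlier ideas. A partition into weak orders is a *subcoloring* of the incomparability graph [1]. The graphs of $\Pi_k$ and $\Lambda_k$ are known to need many colors, and the latter govern the case of interval graphs [1,7,12]. To show that there are no other obstructions, we use an argument of Chudnovsky, Scott and Seymour [9].

The hard instances for case 2 belong to the tour version of the Steiner tree over time problem. Bosman and Olver [6] approximate that problem within $O(\log\log n)$, and the dyadic rounding in our second heuristic also appears in their work. We know of no published superconstant hardness result for it, so Section 5 gives a full proof. The proof starts from the set systems of [11,15] and glues paths in the manner of Laakso [14].

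## 2. Preliminaries

Subsets carry the induced order. The *height* of an order is the size of its longest chain, and a *$b$-chain* is a chain with $b$ points. We write $\mathrm{Inc}(C)$ for the set of points outside $C$ that are incomparable to all points of $C$. Two sets $C,C'$ are *incomparable* if $C'\subseteq \mathrm{Inc}(C)$.

An *ordered partition* $(S_1,\dots,S_r)$ is a partition, with empty parts allowed, in which no point is below a point of an earlier part. A clustering is thus an ordered partition into antichains. Concatenating clusterings of the parts of an ordered partition gives a clustering. An order of height $h$ has a clustering with $h$ clusters, obtained by repeatedly removing all minimal points.

Write $X\oplus X'$ for the order that places $X$ entirely below $X'$. An order is *laminar* if its points can be represented by intervals, any two nested or disjoint, with $u\prec v$ exactly when the interval of $u$ lies entirely to the left of that of $v$.

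**Property 2.1.** *An order is laminar if and only if it is an induced suborder of some $\Lambda_k$.*

Indeed, $\Lambda_k$ is represented by the dyadic subintervals of $[0,1)$ of length at least $2^{-k}$. Conversely, every laminar order is built from the empty order by using $\oplus$ and adding isolated points. Both operations turn suborders of $\Lambda_k$ into suborders of $\Lambda_{k+1}$.

It suffices to analyze clusterings on the real line. Call $\xi:X\to\mathbb R$ *monotone* if $u\prec v$ implies $\xi(u)\le\xi(v)$. The *$\xi$-length* of a sequence $v_1,\dots,v_r$ is $\sum_i|\xi(v_{i+1})-\xi(v_i)|$. A clustering of $X$ has *stretch* $\rho$ if, for every monotone $\xi$ with values in an interval of length $\ell$, some ordering of $X$ that respects the clusters has $\xi$-length at most $\rho\ell$. A weak order with its own clusters has stretch $1$.

**Lemma 2.2.** *If a clustering $\mathcal A$ of $V$ has stretch $\rho$, then $\mathrm{OPT}(\mathcal A)\le(\rho+1)\mathrm{OPT}$ for every distance function.*

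**Proof.** Let $\xi(v)\in[0,\mathrm{OPT}]$ be the distance an optimal tour has traveled when it reaches $v$. Then $\xi$ is monotone and $\mathrm{dist}(u,v)\le|\xi(u)-\xi(v)|$. Hence some path that respects $\mathcal A$ has length at most $\rho\cdot\mathrm{OPT}$. Each of its ends is within $\mathrm{OPT}/2$ of the depot. □

**Lemma 2.3.** *Let $(S_1,\dots,S_r)$ be an ordered partition, and let $S_i$ have a clustering of stretch $\rho_i$. Let $\xi$ be monotone with $\xi(S_i)\subseteq I_i$, where the $I_i$ are closed intervals and $I_i\cap I_{i+1}\neq\emptyset$. Then some ordering that respects the concatenated clustering has $\xi$-length at most $\sum_i(\rho_i+2)|I_i|$.*

**Proof.** Choose $y_0\in I_1$, $y_r\in I_r$, and $y_i\in I_i\cap I_{i+1}$ for $0<i<r$. Going from $y_{i-1}$ through $\xi(S_i)$ to $y_i$ costs at most $(\rho_i+2)|I_i|$. Now shortcut the $y_i$. □

Both heuristics rest on the following decomposition into *blocks*.

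**Lemma 2.4.** *Fix $b\ge1$. In polynomial time one can find an ordered partition $(Y_1,\dots,Y_q)$ of any order $X$ into nonempty sets such that:*

*(a) no $b$-chain in $Y_1\cup\dots\cup Y_i$ is incomparable to a $b$-chain in $Y_{i+2}\cup\dots\cup Y_q$;*

*(b) each $Y_i$ with $i<q$ contains a $(2b-1)$-chain;*

*(c) each $Y_i$ either has height at most $2b-1$, or has an ordered partition $(D,D',\{v\})$ with $D\subseteq\mathrm{Inc}(C)$ and $D'\subseteq\mathrm{Inc}(C')$ for some $b$-chains $C,C'$ of $X$.*

**Proof.** Fix a linear extension $v_1,\dots,v_{|X|}$. Suppose the blocks built so far cover $v_1,\dots,v_p$, where $p<|X|$. Let $p'$ be the first index for which $\{v_{p+1},\dots,v_{p'}\}$ contains a $(2b-1)$-chain, or $p'=|X|$ if there is none. Let $p''$ be the largest index of the bottom point of a $b$-chain $C'$ that is incomparable to some $b$-chain $C\subseteq\{v_1,\dots,v_p\}$, or $p''=0$ if there is none. The next block is $Y=\{v_{p+1},\dots,v_{\max(p',p'')}\}$. This gives (a) and (b).

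If $p'\ge p''$, then $Y$ has height at most $2b-1$. Otherwise take $C,C'$ attaining $p''$, and put $v=v_{p''}$. Let $D'$ consist of the points of $Y\setminus\{v\}$ above the bottom point of $C$, and let $D$ be the rest of $Y\setminus\{v\}$. Then $(D,D',\{v\})$ is an ordered partition.

In the linear extension, $D\cup D'$ comes after $C$ and before $C'$. Hence $D\subseteq\mathrm{Inc}(C)$. If a point of $D'$ were below a point of $C'$, the bottom point of $C$ would be too. Hence $D'\subseteq\mathrm{Inc}(C')$. □

For $b=1$, part (a) says that $Y_i$ lies entirely below $Y_j$ whenever $j\ge i+2$.

## 3. The clustering heuristics

Each heuristic returns a clustering. The tour is then obtained by running the algorithm of [3] on it.

**Heuristic A.** The input is an order $X$ with a partition into $c$ weak orders.

*Step 1:* If $c=1$, return the clusters of $X$. Otherwise compute the blocks of Lemma 2.4 with $b=1$.

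*Step 2:* A block of height $1$ becomes a cluster. Split every other block into $(D,D',\{v\})$, and make $\{v\}$ a cluster.

*Step 3:* Let $D\subseteq\mathrm{Inc}(\{z\})$, and let $A$ be the intersection of $D$ with the weak order containing $z$. Let $D^-$ consist of the points of $D$ below some point of $A$, and let $D^+=D\setminus(A\cup D^-)$. Split $D$ into $(D^-,A,D^+)$, and make $A$ a cluster. Treat $D'$ in the same way.

*Step 4:* Apply the heuristic with $c-1$ to the remaining four parts of each block, and concatenate the results.

In Step 3, all points of $A$ lie in the cluster of $z$ in its weak order, so $A$ is an antichain. Therefore $(D^-,A,D^+)$ is an ordered partition, and $D^-$ and $D^+$ avoid that weak order. The recursive calls are on disjoint sets, so the running time is polynomial in $|X|$ and $c$.

**Heuristic B.** Here $a\ge1$ and $b\ge2$ are fixed, and the input is a nonempty $\Pi_{a,b}$-free order $X$.

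*Step 1:* If $a=1$, return a clustering with fewer than $b$ clusters. Otherwise compute the blocks $Y_1,\dots,Y_q$ of Lemma 2.4. Use part (c) to give each block an ordered partition into at most $2b-1$ *pieces*, which are either antichains or the sets $D,D',\{v\}$.

*Step 2:* For $i<q$, let $x_i$ be the middle point of a $(2b-1)$-chain in $Y_i$. Put $h=\lceil q/(4b)\rceil$ and $z_t=x_{4bt}$ for $0<t<h$. For $v\in X$ define
$$\mathrm{lo}(v)=\max(\{0\}\cup\{t:z_t\preceq v\}),\qquad \mathrm{hi}(v)=\min(\{h\}\cup\{t:v\preceq z_t\}).$$
Let $\mu(v)$ be the unique integer in $[\mathrm{lo}(v),\mathrm{hi}(v)]$ divisible by the highest power of $2$, where $0$ is divisible by all powers. Put $X_t=\mu^{-1}(t)$ for $0\le t\le h$.

*Step 3:* Call $v\in X_t$ *long* if $\mathrm{lo}(v)\le t-3$ or $\mathrm{hi}(v)\ge t+3$, and *short* otherwise. The *rank* of $v$ is the largest number of long points in a chain of $X_t$ with top point $v$. Let $L_{t,i}$ and $S_{t,i}$ be the sets of long and short points of rank $i$. Split $X_t$ into $(S_{t,0},L_{t,1},S_{t,1},L_{t,2},\dots)$.

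*Step 4:* Make each $L_{t,i}$ a cluster. Split each $S_{t,i}$ according to the pieces of Step 1, and apply the heuristic with $a-1$ to each nonempty part. Concatenate the results.

We check that this is well defined. Each piece is an antichain or is incomparable to a $b$-chain, so it is $\Pi_{a-1,b}$-free. Apply Lemma 2.4(a) to the $b$-chain in $Y_i$ that starts at $x_i$ and the $b$-chain in $Y_j$ that ends at $x_j$. This gives
$$x_i\prec x_j\quad\text{for } i+2\le j<q. \tag{1}$$
So the $z_t$ form a chain, and $\mathrm{lo}\le\mathrm{hi}$.

Both lo and hi are monotone. If $u\prec v$ and $\mu(u)>\mu(v)$, both values would lie in both intervals, which contradicts their uniqueness. Thus $(X_0,\dots,X_h)$ is an ordered partition. Step 3 also gives an ordered partition, with each $L_{t,i}$ an antichain, because ranks are monotone and increase strictly at long points. The running time is polynomial for fixed $a,b$.

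## 4. Analysis of the worst-case performance

We first bound the stretch of the two heuristics.

**Lemma 4.1.** *Heuristic A returns a clustering of stretch $\rho_c=8^c-5$.*

**Proof.** The case $c=1$ is clear. Let $c\ge2$, and let $\xi$ be monotone with values in $[0,\ell]$. Let $\eta_i$ be the maximum of $\xi$ on $Y_1\cup\dots\cup Y_i$, with $\eta_{-1}=\eta_0=0$. By Lemma 2.4(a), $\xi(Y_i)\subseteq[\eta_{i-2},\eta_i]$. Consecutive intervals of this form intersect, and their lengths sum to at most $2\ell$.

Each block is split into at most three antichains and four sets of stretch $\rho_{c-1}$. Give each of these the interval of its block. Lemma 2.3 bounds the stretch by
$$2\bigl(3\cdot3+4(\rho_{c-1}+2)\bigr)=8\rho_{c-1}+34\le\rho_c. \qquad\square$$

**Lemma 4.2.** *For fixed $a,b$, Heuristic B returns a clustering of stretch $O(\log n)$ on orders with at most $n$ points, $n\ge2$.*

**Proof.** Let $\sigma_a$ be the worst stretch for parameter $a$. Lemma 2.3 gives $\sigma_1\le3b$. Let $a\ge2$.

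We claim that $\mathrm{Inc}(\{z_s,z_{s+1}\})$ has height at most $2b-2$. Put $i=4bs+2b$. By (1), this set is incomparable to both of the $b$-chains
$$x_{i-2b},x_{i-2b+2},\dots,x_{i-2}\qquad\text{and}\qquad x_{i+2},x_{i+4},\dots,x_{i+2b}.$$
A $(2b-1)$-chain in it would have $b$ points in $Y_1\cup\dots\cup Y_i$ or $b$ points in $Y_i\cup\dots\cup Y_q$. Either case contradicts Lemma 2.4(a), which proves the claim.

A long point of $X_t$ lies in $\mathrm{Inc}(\{z_{t-2},z_{t-1}\})$ or in $\mathrm{Inc}(\{z_{t+1},z_{t+2}\})$. So all ranks are at most $4b-4$. A short point of $X_t$ lies in a block $Y_i$ with $|i-4bt|\le8b$. Hence $X_t$ is split into at most $4b$ antichains of long points and at most $\beta=4b(16b+1)(2b-1)$ sets of short points, each of stretch $\sigma_{a-1}$.

Let $\xi$ be monotone with values in $[0,\ell]$. Put $\zeta_t=\xi(z_t)$ for $0<t<h$, with $\zeta_t=0$ for $t\le0$ and $\zeta_t=\ell$ for $t\ge h$. Then $\zeta_{\mathrm{lo}(v)}\le\xi(v)\le\zeta_{\mathrm{hi}(v)}$. The short points of $X_t$ are mapped into $J_t=[\zeta_{t-2},\zeta_{t+2}]$, and $\sum_t|J_t|\le4\ell$.

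If $t$ is an odd multiple of $2^j$, then $t\pm2^j$ are divisible by $2^{j+1}$. So all of $X_t$ is mapped into $I_t=[\zeta_{t-2^j},\zeta_{t+2^j}]$. For fixed $j$, these intervals have disjoint interiors. With $I_0=[0,\ell]$, we get $\sum_t|I_t|\le(2+\log_2n)\ell$.

Both $I_t$ and $J_t$ contain $[\zeta_{t-1},\zeta_{t+1}]$. We may therefore apply Lemma 2.3, keeping one empty part for each empty $X_t$. It gives
$$\sigma_a\le12b(2+\log_2n)+4\beta(\sigma_{a-1}+2).$$
The lemma follows by induction on $a$. □

It remains to find the partition that Heuristic A needs. The next lemma is a special case of Theorem 2.1 of [9]. We repeat that argument to show that it takes polynomial time.

**Lemma 4.3.** *Fix $k\ge0$ and $a,b\ge2$. Call a set simple if it is $\Lambda_k$-free or $\Pi_{a-1,b}$-free. An order $X$ that is $(\Lambda_k\oplus\Lambda_k)$-free and $\Pi_{a,b}$-free can be partitioned in polynomial time into a number of simple sets that depends only on $k,a,b$.*

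**Proof.** Of any two components of an incomparability graph, one lies entirely below the other. The incomparability graph of $\Lambda_k$ is connected. By induction on $k$, both $\Lambda_k$ and $H=\Lambda_k\oplus\Lambda_k$ are therefore determined up to isomorphism by their incomparability graphs.

Number the points of $H$ as $1,\dots,h$. A *partial copy* is a sequence $f=(f_1,\dots,f_i)$ of distinct points of $X$ in which $f_s,f_t$ are comparable exactly when $s,t$ are. For $u>i$, let $N_u(f)$ be the set of points outside $f$ that, for each $s\le i$, are comparable to $f_s$ exactly when $u$ is comparable to $s$.

We show by downward induction on $i$ that, given $f$, we can find some $u>i$ and a cover of $N_u(f)$ by a bounded number $\gamma_i$ of simple sets. For $i=h-1$, the set $N_h(f)$ is empty, since $X$ is $H$-free.

Let $i<h-1$. For each $y\in N_{i+1}(f)$, apply the induction hypothesis to $(f,y)$, and let $u(y)$ be the index returned. Put $Z_u=\{y:u(y)=u\}$. If all $Z_u$ are simple, they cover $N_{i+1}(f)$ and we are done. Otherwise take a set $Z_u$ that is not simple. Choose $B\subseteq Z_u$ to be a copy of $\Lambda_k$ if $i+1$ and $u$ are incomparable, and a $b$-chain if they are comparable. Put
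$$N'=N_u(f)\setminus\Bigl(B\cup\bigcup_{y\in B}N_u(f,y)\Bigr).$$
In the first case every point of $N'$ is comparable to all of $B$, so $N'$ is $\Lambda_k$-free. In the second case $N'\subseteq\mathrm{Inc}(B)$, so $N'$ is $\Pi_{a-1,b}$-free. Single points are simple. Hence $\gamma_i=(h+b)(\gamma_{i+1}+1)+1$ simple sets cover $N_u(f)$.

For $i=0$ we have $N_u(f)=X$, and the cover yields a partition. There are $|X|^{O(h)}$ recursive calls, and each searches only for suborders of fixed size. □

**Theorem 4.4.** *Fix $k\ge0$, $a\ge1$ and $b\ge2$. Every order $X$ that is $\Lambda_k$-free and $\Pi_{a,b}$-free can be partitioned in polynomial time into a number of weak orders that depends only on $k,a,b$.*

**Proof.** We use induction on $k+a$. If $k=0$, then $X$ is empty. If $a=1$, then $X$ is a union of $b-1$ antichains.

Otherwise, for every point $z$, the set $\mathrm{Inc}(\{z\})$ is $(\Lambda_{k-1}\oplus\Lambda_{k-1})$-free. Lemma 4.3 splits it into boundedly many sets, each of them $\Lambda_{k-1}$-free or $\Pi_{a-1,b}$-free. By induction, it splits into a bounded number $c'$ of weak orders.

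Apply Lemma 2.4 with chains of one point. Each block splits into at most $2c'+1$ weak orders. Among the blocks of even index, each lies entirely below the next. So a union of weak orders, one from each even block, is a weak order. The same holds for the odd blocks. Thus $2(2c'+1)$ weak orders suffice. □

We now show that $\Pi_k$ and $\Lambda_k$ are obstructions. In particular, the order of magnitude in Lemma 4.2 is tight.

**Lemma 4.5.** *The order $\Pi_k$ has price at least $k/2$ and cannot be partitioned into fewer than $k$ weak orders. The order $\Lambda_k$ has price at least $(k+1)/2$ and cannot be partitioned into fewer than $k+1$ weak orders.*

**Proof.** In a weak order, no point is incomparable to two comparable points. So a weak order inside $\Pi_k$ is a chain or an antichain, and has at most $k$ points. A weak order that contains the isolated point of $\Lambda_k$ misses one of the two copies of $\Lambda_{k-1}$. Both partition bounds follow, the second by induction.

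Now fix a clustering. Suppose an antichain $v_1,\dots,v_s$ meets $s$ different clusters, in this order. Place $v_1,v_3,\dots$ at $1$ on the real line, and place all other points and the depot at $0$. An antichain can be visited consecutively, so $\mathrm{OPT}=2$. A tour that respects the clustering has length at least $s$.

In $\Pi_k$, each chain meets $k$ clusters, so we can greedily choose such an antichain with $s=k$. In $\Lambda_k$, take the isolated point and continue in a copy of $\Lambda_{k-1}$ that its cluster misses. This gives $s=k+1$. □

## 5. Hardness of approximation

The following reductions place some points at distance zero. This can be avoided by adding a tiny constant to all distances between distinct points.

### 5.1. Disjoint chains

This case is essentially the reduction of [8].

**Lemma 5.1.** *Unless P = NP, the TSP-PC on disjoint unions of chains has no constant-factor approximation.*

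**Proof.** Jiang and Li [13] showed that, unless P = NP, the shortest common supersequence of a set of strings over an arbitrary alphabet cannot be approximated within any constant factor. Given such strings, insert a new letter $\#$ after every letter. Each string becomes a chain with one point per position. Two points are at distance $0$ if they carry the same letter and at distance $1$ otherwise. The depot is at distance $1$ from all points.

A common supersequence of length $s\ge1$ gives a tour of length at most $2s+1\le3s$. Conversely, a tour of length $C$ consists of $C-1$ maximal runs of equal letters. Consecutive points of a chain lie in different runs, so the runs spell a common supersequence. An $\alpha$-approximation for tours would therefore give a $3\alpha$-approximation for supersequences. □

### 5.2. A covering problem

Fix an integer $g\ge1$. Throughout Sections 5.2 and 5.3, a *constant* depends only on $g$. The first lemma follows the constructions of [11,15].

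**Lemma 5.2.** *There are constants $R\ge g$ and $m$ for which the following problem is NP-hard. We are given a hypergraph $(U,E)$ with nonempty, possibly repeated, edges. We are also given a type function $\tau:U\to\{1,\dots,m\}$ that is injective on every edge, and a partition of $E$ into matchings $E_1,\dots,E_m$. We must distinguish two cases.*

*Yes: there is a coloring $\chi:U\to\mathbb Z_R$ in which every edge contains all colors.*

*No: every $S\subseteq U$ with $|S|\le g|U|/R$ is disjoint from at least $|U|/4$ edges.*

**Proof.** For some $\psi<1$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring properly colors at most a fraction $\psi$ of the edges [11]. Take such a graph, with $\nu$ vertices.

Consider the following game. A referee picks a uniformly random $r$-tuple $A$ of graph edges and a random end $z_i$ of each $A_i$. One player sees $A$. For each $i$, she assigns two distinct colors from $\{1,2,3\}$ to the ends of $A_i$; call her answer $\alpha$. The other player sees $z$. They win if he names the colors $\alpha|z\in\{1,2,3\}^r$ assigned to $z$.

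For graphs of the second kind and $r=1$, they win with probability at most $(1+\psi)/2$. By Raz's theorem [16], the winning probability decreases exponentially in $r$, at a rate that depends only on this bound and the number of answers for $r=1$. Fix $r$ so that it is at most $1/(64g^2)$ and $R=6^r\ge g$.

Let $U$ be the set of pairs $(A,\alpha)$, so $|U|=(15\nu)^r$. A *test* is a triple $(z,A,B)$ with $z_i\in A_i\cap B_i$ for all $i$. There are $(25\nu)^r\ge|U|$ tests. For each test and each $F\subseteq\{1,2,3\}^r$, create the edge
$$\{(A,\alpha):\alpha|z\in F\}\cup\{(B,\alpha):\alpha|z\notin F\}.$$
These edges are nonempty. Edge sizes and degrees are bounded by constants, so greedy coloring provides $\tau$ and $E_1,\dots,E_m$.

Suppose the graph has a proper 3-coloring. Permuting its colors separately in each of the $r$ coordinates gives $R$ ways to answer every $A$, and these partition $U$. In each of them, the answers to $A$ and $B$ agree on $z$ in every test. So each of the $R$ classes meets every edge.

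Suppose the graph is of the second kind and $|S|\le g|U|/R$. The lists $S_A=\{\alpha:(A,\alpha)\in S\}$ have average size at most $g$. So in at least half of the tests, both $S_A$ and $S_B$ have size at most $4g$. Let $\theta$ be the fraction of tests in which this holds and some members of the two lists agree on $z$.

Let the first player answer with a random member of $S_A$. Let the second choose a random $B$ incident with $z$ and answer according to a random member of $S_B$. They win with probability at least $\theta/(16g^2)$, so $\theta\le1/4$. Hence in at least a quarter of the tests no members of the two lists agree on $z$. For each such test, the edge with $F=\{\alpha|z:\alpha\in S_B\}$ misses $S$. □

Next we let copies of the vertices move, each in the direction given by its type. Define the constants
$$K=512m^5+1,\qquad \varepsilon=\frac1{2K^2},\qquad L=16K^3,\qquad M=4K^L.$$
Let $\Gamma=\mathbb Z_M^m$, with unit vectors $\mathbf e_1,\dots,\mathbf e_m$, and let $\Omega=U\times\Gamma$. An element $\omega=(u,w)$ inherits the type and color of $u$. Its *position at time $t$* is $w+t\,\mathbf e_{\tau(u)}$. A *period* is a set of times $\{iK+1,\dots,iK+K-1\}$ with $0\le i<K^{L-1}$.

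**Lemma 5.3.** *For every time $t$ in a period, one can construct in polynomial time a family of disjoint nonempty subsets of $\Omega$, called the junctions at time $t$, such that:*

*(a) the members of a junction at time $t$ have distinct types and the same position at time $t$;*

*(b) in the Yes case, every junction contains all colors;*

*(c) in the No case, every $S\subseteq\Omega$ with $|S|\le g|\Omega|/(2R)$ misses at least $|\Omega|$ junctions in each period, where junctions at different times are counted separately.*

**Proof.** Fix a period $B$, and put $N=|B\times\Gamma|=(K-1)|\Gamma|$. Consider all sets
$$Z=\{(t,y)\in B\times\Gamma:\ y-t\,\mathbf e_i\in\Gamma_i\text{ for all } i\},\qquad \Gamma_1,\dots,\Gamma_m\subseteq\Gamma.$$
There is a map $\kappa:B\times\Gamma\to\{1,\dots,m\}$ such that, for all these $Z$ and all $k$,
$$|Z\cap\kappa^{-1}(k)|\ge\frac{|Z|}m-\frac N{16m^2}. \tag{2}$$
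Indeed, by Hoeffding's inequality, a random map violates one such inequality with probability at most $e^{-N/(128m^4)}=e^{-4m|\Gamma|}$. There are at most $m2^{m|\Gamma|}$ inequalities. Exhaustive search finds $\kappa$ in constant time.

For every $(t,y)\in B\times\Gamma$ and every $e\in E_{\kappa(t,y)}$, create the junction $\{(u,y-t\,\mathbf e_{\tau(u)}):u\in e\}$ at time $t$. Disjointness, (a) and (b) are immediate.

For (c), let $S_{t,y}=\{u:(u,y-t\,\mathbf e_{\tau(u)})\in S\}$. The average size of these sets is $|S|/|\Gamma|\le g|U|/(2R)$, so at least half of them have size at most $g|U|/R$. Hence the sets $Z_e=\{(t,y):e\cap S_{t,y}=\emptyset\}$ satisfy $\sum_e|Z_e|\ge N|U|/8$.

Inequality (2) applies to each $Z_e$, because $\tau$ is injective on $e$. Since $|E|\le m|U|$, the number of junctions missed is at least
$$\frac{N|U|}{8m}-\frac{m|U|N}{16m^2}=\frac{(K-1)|\Omega|}{16m}\ge|\Omega|. \qquad\square$$

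### 5.3. Laminar orders

We build a graph $G$. Put $s_j=K^{-j}$ and $T=|\Omega|^L$. For each $p\in\Omega^L$, take a path of $K^L$ edges of length $s_L$, called *line $p$*. Its edges carry the label $p$. Its vertices $(x,p)$ have *altitudes* $x=0,s_L,2s_L,\dots,1$. An altitude $0<x<1$ has *level* $i$ if $x=ts_i$ for an integer $t$ not divisible by $K$.

We identify vertices, but never edges, as follows.

- All vertices of altitude $0$ become the depot.
- Take an altitude $x=ts_i$ of level $i$, a junction $J$ at time $t$, and values for all coordinates of $p$ except $p_i$. The vertices $(x,p)$ with $p_i\in J$ become one vertex, called a *customer of level $i$*.

Distances are shortest-path distances in $G$.

We also regard the elements of $\Omega^L$ as *days*. Number them $1,\dots,T$ lexicographically, with coordinate $L$ the most significant. The *window* of a customer of level $i$ is the set of days that agree with it in coordinates $i+1,\dots,L$. The windows are intervals, and any two are nested or disjoint.

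The points of the instance are the customers and $T-1$ *separators* located at the depot. A customer is represented by the real interval spanned by its window. The separators are represented by the one-point intervals $\frac32,\frac52,\dots,T-\frac12$. This defines a laminar order. The feasible tours are exactly those made of one closed walk from the depot for each day in turn, with every customer served on a day in its window. The construction takes polynomial time.

**Lemma 5.4.** *In the Yes case, $\mathrm{OPT}\le2T/R$.*

**Proof.** Choose $\chi_0\in\mathbb Z_R$ such that at most $T/R$ elements $p$ satisfy $\sum_i\chi(p_i)=\chi_0$. On each such day $p$, travel up line $p$ and back. By Lemma 5.3(b), every customer lies on one of these lines. The corresponding day belongs to its window. □

In the No case, whole lines cannot cover the customers cheaply, so a short tour must change lines often. The windows force it to undo these changes, and this requires moving backwards. We show that on some level the tour cannot afford this.

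**Lemma 5.5.** *In the No case, $\mathrm{OPT}>gT/(4R)$.*

**Proof.** Suppose a tour has length $W\le gT/(4R)\le T/4$. Expand it into a walk in $G$, and cut the walk at every visit to the depot. Call the parts *trips*. Each trip belongs to a day. Each customer is *served* at one specified visit, on a day in its window.

*Segments and steps.* For $0\le j\le L$, cut the trips at all visits to altitudes divisible by $s_j$. Call the parts *$j$-segments*. The interior vertices of a $j$-segment have altitudes of level greater than $j$. So the labels of its edges agree in coordinates $1,\dots,j$, which we call the coordinates of the segment.

A *$j$-step* is a $j$-segment whose ends have different altitudes. Let $N_j$ be the number of $j$-steps. Each $(j-1)$-step contains at least $K$ $j$-steps. Hence $s_jN_j$ is nondecreasing in $j$, and it is at most $W$.

Since the junctions at any one time are disjoint, the construction of $G$ gives the following for $j\ge1$.

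(∗) Suppose a portion of a trip begins and ends at altitude $ts_j>0$ and contains no $j$-step. It may be a single vertex. Then the $j$-th coordinates of the $j$-segments in it, and of the two adjacent to it, are all equal or all belong to one junction at time $t$.

*Choice of a level.* Cut the trips instead at the visits that serve customers of level at most $j$. Call these parts *$j$-legs*. A leg is *inner* if neither end is the depot. For a leg $Q$, let $\ell_j(Q)$ be $s_j$ times its number of $j$-steps, and let $\mathrm{rise}(Q)$ be the absolute difference between the altitudes of its ends. Give a $j$-leg $Q$ the weight
$$\begin{cases}\max\{(1-\varepsilon)\ell_j(Q),\ \mathrm{rise}(Q)\}&\text{if $Q$ is inner},\\ (1-\varepsilon)\ell_j(Q)&\text{otherwise}.\end{cases}$$
Let $\Phi_j$ be the total weight of the $j$-legs. Then $0\le\Phi_j\le s_jN_j\le W$.

Every $(j-1)$-leg $Q$ is a union of $j$-legs. Their total weight is at least $(1-\varepsilon)\ell_j(Q)\ge(1-\varepsilon)\ell_{j-1}(Q)$. If $Q$ is inner, it is also at least $\mathrm{rise}(Q)$. So no leg loses weight when it is subdivided, and $\Phi_j$ is nondecreasing. We can therefore fix $j\in\{1,\dots,L\}$ with
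$$s_jN_j-s_{j-1}N_{j-1}\le\frac{2W}L\qquad\text{and}\qquad\Phi_j-\Phi_{j-1}\le\frac{2W}L. \tag{3}$$

Put $W'=WK^{j-1}$, so that $N_{j-1}\le W'$ and $N_j\le KW'$. Call a $(j-1)$-step *direct* if it contains exactly $K$ $j$-steps. These then all go in the same direction. Call it *clean* if, in addition, they all have the same $j$-th coordinate. A customer of level $j$ is *stray* if it is not served within a clean step. We count the stray customers in two ways.

*Lower bound.* A *cell* consists of values for all coordinates except the $j$-th, together with one of the first $K^{j-1}$ periods. There are $TK^{j-1}/|\Omega|$ cells. The level-$j$ customers of a cell correspond to the junctions of its period.

Assign each clean step to a cell as follows. Take the coordinates below $j$ from the step, the coordinates above $j$ from its day, and the period from its range of altitudes. Let $S\subseteq\Omega$ be the set of $j$-th coordinates used by the $j$-steps of the clean steps in a given cell. By (∗) and the definition of the windows, a customer of that cell is stray if its junction misses $S$.

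The sizes of these sets $S$ sum to at most $N_{j-1}\le gTK^{j-1}/(4R)$. So at least half of the cells have $|S|\le g|\Omega|/(2R)$. Lemma 5.3(c) shows that there are at least
$$\tfrac12\,TK^{j-1} \tag{4}$$
stray customers.

*Upper bound.* Suppose two level-$j$ customers are served in the same $(j-1)$-segment. They agree in all coordinates except the $j$-th. If no $j$-step lay between them, then by (∗) they would have the same altitude and junction, and would coincide. A $j$-step also follows the last such customer in the segment. Hence a $(j-1)$-segment serves no more level-$j$ customers than it has $j$-steps.

Call a $(j-1)$-leg $Q$ *straight* if it is inner and $\mathrm{rise}(Q)\ge(1-\varepsilon)\ell_j(Q)$. Each $(j-1)$-segment lies in a single $(j-1)$-leg. We consider three cases, according to the $(j-1)$-segment that serves a stray customer.

*Case 1: it is not a direct step.* Define the excess of a $(j-1)$-segment as its number of $j$-steps, minus $K$ if it is a $(j-1)$-step. Excesses are nonnegative integers. By (3), they sum to $N_j-KN_{j-1}\le2KW'/L$. In a segment that is not a direct step, the number of $j$-steps is at most $K+1$ times the excess. So this case accounts for at most $2K(K+1)W'/L\le W'/8$ customers.

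*Case 2: it is a direct step in a leg $Q$ that is not straight.* The weight of $Q$ is at most $(1-\varepsilon)\ell_j(Q)$. Two consecutive level-$j$ customers in a direct step bound an inner $j$-leg $Q'$ with $\mathrm{rise}(Q')=\ell_j(Q')\ge s_j$. The weight of $Q'$ exceeds $(1-\varepsilon)\ell_j(Q')$ by at least $\varepsilon s_j$. Each such pair thus contributes at least $\varepsilon s_j$ to $\Phi_j-\Phi_{j-1}$. Counting the first customer of each step separately and using (3), we get at most
$$N_{j-1}+\frac{2KW'}{\varepsilon L}\le\frac54W'$$
customers.

*Case 3: it is a direct step, not clean, in a straight leg $Q$.* Let $d$ be the day of $Q$, and let $i$ be the type of its coordinate $d_j$. The type of a $j$-step means the type of its $j$-th coordinate. We show that almost all $j$-steps of $Q$ have type $i$.

Whenever $Q$ visits an altitude $ts_j$, record the position at time $t$ of the $j$-th coordinate of an adjacent $j$-segment. This is well defined by (∗) and Lemma 5.3(a). A $j$-step of type $i'$ changes the recorded position by $\pm\mathbf e_{i'}$. Other $j$-segments leave it unchanged.

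Both ends of $Q$ are customers of level less than $j$ that are served on day $d$. So both have $j$-th coordinate $d_j$. If the altitude changes by $\Delta s_j$ along $Q$, the recorded position therefore changes by $\Delta\mathbf e_i$.

Let $Q$ have $n_Q$ $j$-steps. Since $Q$ is straight, $(1-\varepsilon)n_Q\le|\Delta|\le K^L$, and so $n_Q+|\Delta|<M$. The signed number of $j$-steps of type $i$ is congruent to $\Delta$ modulo $M$, and hence equals $\Delta$. Thus at most $\varepsilon n_Q$ of the $j$-steps of $Q$ have a type other than $i$.

A direct step that is not clean contains two consecutive $j$-steps with different $j$-th coordinates. By (∗) these coordinates lie in a common junction, so their types differ, and one of the two is not $i$. Summing over straight legs, there are at most $\varepsilon N_j$ such direct steps. They serve at most $K\varepsilon N_j\le W'/2$ customers.

The three cases give at most $\frac{15}8W'\le\frac{15}{32}TK^{j-1}$ stray customers. This contradicts (4). □

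By Lemmata 5.4 and 5.5, approximation within $g/8$ is NP-hard. Since $g$ is arbitrary, we obtain the following.

**Theorem 5.6.** *Unless P = NP, the TSP-PC on laminar orders has no constant-factor approximation.*

### 5.4. The classification

**Proof of Theorem 1.1.** The three cases are exclusive and exhaustive. Since $\mathcal P$ is hereditary, it omits an order $F$ exactly when all its members are $F$-free. If it omits $\Pi_k$, it also omits $\Pi_{k+1}$, so we may take $k\ge2$.

In case 1, Theorem 4.4 partitions every member into a bounded number $c$ of weak orders. Conversely, by Lemma 4.5, a class with such a bound omits some $\Pi_k$ and some $\Lambda_k$. By Lemmata 2.2 and 4.1, the price is at most $8^c$. Heuristic A followed by the algorithm of [3] has ratio at most $\frac53\cdot8^c$.

In case 2, Lemmata 2.2 and 4.2 give price $O(\log n)$. Heuristic B followed by the algorithm of [3] has ratio $O(\log n)$. Since $\Lambda_k$ has $2^{k+1}-1$ points, Lemma 4.5 gives price $\Omega(\log n)$. By Property 2.1, the class contains all laminar orders, so Theorem 5.6 applies.

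In case 3, Lemma 4.5 gives price $\Omega(\sqrt n)$, since $\Pi_k$ has $k^2$ points. The class contains all disjoint unions of chains, so Lemma 5.1 applies. □

**Proof of Corollary 1.2.** The $F$-free orders fall into case 1 exactly when $F$ is both a disjoint union of chains and laminar. Two incomparable 2-chains cannot be represented by intervals, while a chain with isolated points is laminar. □

**Remark 1.** The same argument handles any list of forbidden suborders. Assuming P ≠ NP, a constant factor is possible exactly when the list contains a disjoint union of chains and a laminar order.

**Remark 2.** Interval orders are $\Pi_2$-free and include every $\Lambda_k$, so they belong to case 2. The lower bounds on the price concern only clusterings chosen independently of the distances. We do not determine the best approximation ratio within case 2, and we have not optimized the constants in case 1.

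## 6. The path version

In the path version there is no depot. We seek a shortest path through all points that respects the order, with both ends free. All approximability statements of Theorem 1.1 and Corollary 1.2 remain valid.

For the algorithms, apply the proof of Lemma 2.2 to an optimal path. It shows that a clustering of stretch $\rho$ increases the optimum by a factor of at most $\rho$. We then use the $\frac53$-approximation of [3] for the ordered cluster path problem.

For laminar orders, add two more separators at the depot's location, with one-point intervals $\frac12$ and $T+\frac12$. The order stays laminar, and the feasible paths are exactly the tours of Section 5.3.

For disjoint chains, delete the depot in Lemma 5.1. A supersequence of length $s$ gives a path of length at most $2s-1$. A path of length $C$ gives a supersequence of length at most $C+1$. An $\alpha$-approximation for paths would thus give a $2\alpha$-approximation for supersequences.
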